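# The Limits of Constraint Propagation for Linear Equalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets can remain in the domain of a variable when arc consistency is enforced on a finite system of linear equalities over the natural numbers. The limits of chaotic iterations yield exactly the complements of the recursively enumerable sets, and the greatest fixpoints yield exactly the $\Sigma^1_1$ sets. Termination of the propagation is undecidable. On finite intervals with bounds written in binary, deciding whether the propagation fails is EXPTIME-complete. All this holds already for the equalities $x=1$, $y=2x$ and $x+y=z$, although solvability of such systems is in NP.

*Keywords:* constraint propagation, chaotic iteration, arc consistency, linear equalities, undecidability.

## 1 Introduction

### 1.1 Motivation

Constraint propagation is used because it is expected to be cheaper than solving. Apt [1] described it as a chaotic iteration of reduction functions, in a framework that also covers infinite domains. He showed that even there the limit of the iteration does not depend on the scheduling, and neither does the termination of his queue-based algorithm `CIQ`. He also identified the projection function $\pi_C$, which enforces arc consistency, as the optimal domain reduction function for a constraint $C$. His example of linear equalities over the integers, however, uses a weaker function that only moves the bounds of intervals.

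So it is natural to ask what the *optimal* function computes for linear equalities. Which sets arise as limits, and can we tell whether the iteration stops?

One might expect a tame answer. Solvability of linear equalities over the natural numbers is in NP (Papadimitriou [15]), and after any finite number of propagation steps every domain is ultimately periodic. We prove the following.

- The domains that occur in the limit are exactly the $\Pi^0_1$ (co-recursively enumerable) sets. For instance, some system leaves precisely the primes in the domain of one of its variables.
- The limit need not be arc consistent. The domains that occur in the greatest arc consistent subproblem are exactly the $\Sigma^1_1$ sets.
- It is undecidable whether `CIQ` terminates, and whether it ever empties a domain.
- On the domains $[0..N]$, with $N$ in binary, the latter problem is EXPTIME-complete. So it has no polynomial time algorithm, whether or not P = NP.

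The argument has two parts. In Section 2 we study recursive definitions of sets of numbers, in the tradition of Jeż and Okhotin [10]. In such definitions information flows in one direction, whereas a constraint prunes all of its variables. In Section 3 we show that linear equalities can nevertheless simulate these definitions, and we derive the results. Earlier work is discussed in Section 4.

### 1.2 Preliminaries

A *constraint satisfaction problem* (CSP) consists of finitely many variables and finitely many constraints, each on a sequence of different variables. Until Subsection 3.5 every variable ranges over $\mathbb N=\{0,1,\dots\}$. A CSP is *primitive* if each of its constraints has one of the forms
$$x=1,\qquad y=2x,\qquad x+y=z .$$
The *graph* of a CSP is the bipartite graph that links each constraint with its variables.

**Definition 1.** A *family* $D$ assigns to each variable $x$ a set $D(x)\subseteq\mathbb N$.

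- A *support in $D$* of a value $a$ of $x$, for a constraint $C$ on $x$, is a tuple of $C$ with $x$-component $a$ whose components all lie in the corresponding sets of $D$.
- The function $\pi_C$ removes from $D$ those values of the variables of $C$ that have no support for $C$ in $D$. We write $\pi(D)$ for the componentwise intersection of all $\pi_C(D)$.
- $D$ is *arc consistent* if $\pi(D)=D$. □

Put $D_0(x):=\mathbb N$ and $D_{t+1}:=\pi(D_t)$. We study the following two families:
$$L:=\bigcap_{t\ge0}D_t,\qquad G:=\text{the union of all arc consistent families}.$$
So $G$ is the greatest fixpoint of $\pi$, and $G\subseteq L$.

We use two facts from [1, Section 2]. First, $L$ is the limit of every chaotic iteration of the functions $\pi_C$ (one that applies each of them infinitely often), and of every infinite execution of `CIQ` with these functions. Second, if the sequence $D_t$ eventually stabilizes then all executions of `CIQ` terminate, and otherwise none does.

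**Example 1.** Take the equalities $u'=u$, $u'=2u$, $v'=v$, $v'=3v$ and $x+u=v$. At each stage the domains of $u$ and $v$ have the forms $2^a\mathbb N$ and $3^b\mathbb N$, so every value of $x$ is supported. Hence $L(x)=\mathbb N$. But $L(u)=L(v)=\{0\}$, so $G(x)=\{0\}$. □

**Note 1.** Suppose that each constraint is a projection of the set of solutions in $\mathbb N$ of a given finite system of linear equalities.

1. Each $D_t(x)$ is such a projection, for a system that can be computed from the CSP and $t$.
2. If $D_t(x)$ is infinite, then $D_t(x)+p\subseteq D_t(x)$ for some $p>0$.
3. If $a\in L(x)$ and only finitely many tuples of $C$ have $x$-component $a$, then $a$ has a support for $C$ in $L$.

**Proof.** (1) $D_{t+1}(x)$ is obtained from $D_t$ and the constraints by conjunction and existential quantification.

(2) Take an infinite sequence of solutions of the system in (1) with strictly increasing $x$-components. By Dickson's Lemma one of them is componentwise below a later one. Their difference can be added to any solution, and its $x$-component $p$ is positive.

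(3) The value $a$ has a support in every $D_t$, and some tuple serves for infinitely many $t$. □

Finally, we recall Kleene's normal form (see Rogers [16]). A set $S\subseteq\mathbb N$ is $\Sigma^1_1$ iff for some decidable set $\Gamma$ of finite sequences
$$n\in S\iff \exists\, m_1,m_2,\ldots\ \ \forall k\ \ (n,m_1,\dots,m_k)\in\Gamma. \tag{1}$$

## 2 Set Programs

### 2.1 Programs and Regular Sets

**Definition 2.** A *term* in the set unknowns $Y,Y'$ is one of the following expressions, where $\alpha,\beta\in\{1,2,4,\dots\}$ and $c\in\mathbb Z$:

- an *affine term* $(\beta Y+c)/\alpha:=\{n\in\mathbb N\mid \alpha n=\beta m+c\text{ for some }m\in Y\}$;
- a *sum* $Y+Y':=\{m+m'\mid m\in Y,\ m'\in Y'\}$;
- a *difference* $Y-Y':=\{n\in\mathbb N\mid n+m'\in Y\text{ for some }m'\in Y'\}$.

A *program* is a system of equations
$$X_i=\bigcup_{r=1}^{r_i}\ \bigcap_{\tau\in\mathcal T_{i,r}}\tau\qquad(i\in[1..k]),$$
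where each $\mathcal T_{i,r}$ is a finite set of terms in $X_1,\dots,X_k$. We call the $r$-th intersection the *$r$-th alternative* of $X_i$. An empty union denotes $\emptyset$ and an empty intersection denotes $\mathbb N$. A program is *finitary* if it contains no differences. (For a number $c$, the term $Y-c$ is affine.) □

A *subsolution* is a sequence of sets that satisfies the equations with $=$ weakened to $\subseteq$. By the Knaster–Tarski Theorem a program has a greatest solution, and it contains every subsolution. We say that the program *defines* the components of this solution.

We shall use nested expressions and previously defined sets in programs. This is harmless, since we can name each subexpression by a new unknown and append the earlier equations. By adding equations of the form $X'=X$ we can also ensure that *the unknowns in a term differ from each other and from the left-hand side of its equation*. We always assume that this has been done.

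**Example 2.** An equation with a single, empty alternative defines $\mathbb N$. The equation $Z=2Z$ defines $\{0\}$. We reserve the letter $Z$ for this unknown. □

For $R\subseteq\mathbb N$ and $b\in\{0,1\}$ let $R^b:=\{n\mid 2n+b\in R\}$. A set is *regular* if only finitely many sets arise from it by repeating these two operations. Equivalently, a finite automaton recognizes the binary, or the octal, expansions of its elements.

**Lemma 1.** Every regular set is defined by a finitary program.

**Proof.** Introduce an unknown $X_R$ for each of the finitely many sets $R$ that arise. If $R=\emptyset$, put $X_R=\emptyset$. Otherwise put
$$X_R=\bigl(2X_{R^0}\cap(\mathbb N+1)\bigr)\ \cup\ (2X_{R^1}+1)\ \cup\ Z,$$
omitting $Z$ if $0\notin R$. By induction on $n$, in the greatest solution $n\in X_R$ iff $n\in R$. □

### 2.2 Queue Machines

The following machine model is chosen so that its configurations are easily stored in a single number.

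**Definition 3.** A *queue machine* has finitely many states and finitely many instructions, each leading from a state to a state. Its memory is a pair $(u,n)$, where $u$ is a binary word and $n\in\mathbb N$ is the *register*. There are four kinds of instructions, where $b\in\{0,1\}$:

| Instruction | Effect |
|---|---|
| put $b$ | $(u,n)\to(bu,n)$ |
| get $b,m$, where $m\in[0..3]$ | $(ub,m)\to(u,0)$ |
| read $a$, where $a\in[4..11]$ | $(u,8m+a)\to(u0,m)$, where $m\in\mathbb N$ |
| guess | $(u,0)\to(u0,m)$ for an arbitrary $m\in\mathbb N$ |

An instruction is applicable only if the memory has the form shown on the left of the arrow. □

**Lemma 2.**

1. From a Turing machine without input one can construct a queue machine, using only put $b$ and get $b,0$, that has an infinite run from its initial state with memory $(\varepsilon,0)$ iff the Turing machine does not halt.
2. For every $\Sigma^1_1$ set $S$ some queue machine has an infinite run from its initial state with memory $(0,n)$ iff $n\in S$. If $S$ is $\Pi^0_1$, then guess is not needed.

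**Proof.** (1) While the register is $0$, these instructions operate on $u$ as on a first-in first-out queue. A finite control with such a queue simulates any Turing machine by scanning the stored tape cyclically (see the Post machines in Manna [14]).

(2) Store tape symbols as blocks of a fixed length that begin and end with $1$. The instructions read and guess add a $0$ at the exit end of the queue. We execute them only between blocks, so these extra zeros can be recognized and discarded later.

When $u$ ends with an extra zero, the register can be *unloaded* as follows. Exactly one of the instructions read $a$ and get $0,m$ is applicable. Execute it, put a symbol that records $a$ or $m$, and repeat until a get has been executed. Each read decreases the register, so this process ends with register $0$. The recorded symbols determine the old content of the register.

The machine first unloads $n$. Then it repeatedly guesses and unloads a number $m_k$, and it halts if the sequence obtained so far is not in the set $\Gamma$ of (1). For a $\Pi^0_1$ set it instead simulates a Turing machine that halts iff $n\notin S$. □

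For $u=u_0\cdots u_{l-1}$ define the *code*
$$\langle u;n\rangle:=\sum_{i<l}u_i8^i+8^l(4+8n).$$
Its octal digits, starting from the least significant one, are $u$, then $4$, then the digits of $n$. So $|u|$ is the position of the first digit other than $0$ and $1$. We have
$$\langle bu;n\rangle=8\langle u;n\rangle+b,\qquad \langle ub;m\rangle-\langle u;n\rangle=8^{|u|}(28+b+64m-8n). \tag{2}$$

A sum of sets cannot be told at which position to change a number. The next lemma shows that a parity check on the outcome enforces the right position.

**Lemma 3 (Position).** Suppose that $\langle v;m\rangle-\langle u;n\rangle=8^j\delta$, where $\delta\equiv4$ or $5\pmod 8$, and that $j\equiv|u|\not\equiv|v|\pmod 2$. Then $j=|u|$.

**Proof.** The two codes have the same digits below position $j$. If $|u|<j$ or $|v|<j$, we would therefore have $|u|=|v|$. So $|u|\ge j$ and, by parity, $|v|>j$. The digits at position $j$ differ by $\delta$ modulo $8$, so they are not both in $\{0,1\}$. Hence $|u|=j$. □

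**Theorem 1 (Definability).** Every $\Sigma^1_1$ set is defined by a program, and every $\Pi^0_1$ set by a finitary program.

**Proof.** For $\kappa\in\{0,1\}$, with congruences taken modulo $2$, put
$$A_\kappa:=\{\langle u;0\rangle\mid |u|\equiv\kappa\},\qquad A_{\kappa,a}:=\{\langle u;8m+a\rangle\mid |u|\equiv\kappa,\ m\in\mathbb N\},$$
$$B_\kappa:=\{\langle v;m\rangle\mid |v|\not\equiv\kappa,\ m\in\mathbb N\},\qquad T_\kappa(\Delta):=\{8^j\delta\mid j\equiv\kappa,\ \delta\in\Delta\}.$$
With each instruction $\iota$ associate an expression $pre_\iota(Y)$:

| $\iota$ | $pre_\iota(Y)$ |
|---|---|
| put $b$ | $(B_0\cup B_1)\cap (Y-b)/8$ |
| get $b,m$ | $\bigcup_\kappa\ B_\kappa\cap\bigl((Y\cap A_\kappa)+T_\kappa(\{28+b+64m\})\bigr)$ |
| read $a$ | $\bigcup_\kappa\ A_{\kappa,a}\cap\bigl((Y\cap B_\kappa)+T_\kappa(\{8a-28\})\bigr)$ |
| guess | $\bigcup_\kappa\ A_\kappa\cap\bigl((Y\cap B_\kappa)-T_\kappa(28+64\mathbb N)\bigr)$ |

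All constant sets in this table are regular, so Lemma 1 applies to them.

**Claim 1.** $pre_\iota(Y)$ is the set of codes of the pairs that $\iota$ can transform into a pair with code in $Y$.

*Proof.* By (2) all such codes lie in $pre_\iota(Y)$, and for put the converse is also immediate. In the other three cases an element of $pre_\iota(Y)$ and its witness in $Y$ are two codes. One of them, $\langle u;n\rangle$, lies in $A_\kappa$ or $A_{\kappa,a}$. The other lies in $B_\kappa$ and equals $\langle u;n\rangle+8^j\delta$ with $j\equiv\kappa$. Here $\delta$ is, respectively, $28+b+64m$, $28-8a$, or $28+64m$ for some $m$.

By the Position Lemma 3, $j=|u|$. So by (2) the second code is, respectively, $\langle ub;m\rangle$, $\langle u0;(n-a)/8\rangle$ or $\langle u0;m\rangle$, as required. □

The *program of a machine* has for each state $q$ the equation
$$X_q=\bigcup_{\iota\text{ leads from }q\text{ to }q'}pre_\iota(X_{q'}).$$
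By Claim 1 it defines as $X_q$ the set of codes of the memories with which an infinite run from $q$ exists. Only guess introduces a difference.

Now take the machine of Lemma 2(2), with initial state $q_0$. Since $\langle0;n\rangle=64n+32$, we have $S=(X_{q_0}-32)/64$. □

### 2.3 Programs over the 2-adic Integers

To deal with termination we shall need a compactness argument. Let $\mathbb Z_2$ be the ring of 2-adic integers, viewed as infinite strings of octal digits. It is compact and contains $\mathbb N$. We write $\overline R$ for the closure of $R$ in it. A *2-adic subsolution* of a program is defined as before, with $\mathbb N$ replaced by $\mathbb Z_2$ throughout Definition 2.

**Lemma 4.** Consider the program of a machine that uses only put $b$ and get $b,0$. Let $Y_Z$, $Y_R$ and $Y_q$ be the values of $Z$, $X_R$ and $X_q$ in a 2-adic subsolution. Then $Y_Z\subseteq\{0\}$. Moreover, if $\langle v;0\rangle\in Y_q$, then the machine has an infinite run from $q$ with memory $(v,0)$.

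**Proof.** The first statement follows from $Y_Z\subseteq2Y_Z$. By induction on $e$, the equations of Lemma 1 then imply that each element of $Y_R$ is congruent modulo $2^e$ to an element of $R$. (For $e=0$ we use the fact that $Y_R=\emptyset$ when $R=\emptyset$.) So $Y_R\subseteq\overline R$.

The relevant closures are as follows. An element of $\overline{A_\kappa}$ either lies in $A_\kappa$ or has only the digits $0$ and $1$. A code that lies in $\overline{B_\kappa}$ lies in $B_\kappa$. The closure of $T_\kappa(\{\delta\})$ adds only the point $0$.

Let $s'=\langle v;0\rangle\in Y_q$. It suffices to find a step of the machine to a state $q'$ and a memory whose code is in $Y_{q'}$. The element $s'$ belongs to the expression of some instruction leading from $q$ to some $q'$. For put, (2) gives the desired step.

For get $b,0$ we have, for some $\kappa$,
$$s'\in B_\kappa,\qquad s'=s+t,\qquad s\in Y_{q'}\cap\overline{A_\kappa},\qquad t\in T_\kappa(\{28+b\})\cup\{0\}.$$
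As $s'\notin\overline{A_\kappa}$, we have $t\neq0$. So $t=8^j(28+b)$ with $j\equiv\kappa$. Suppose that $s$ has only the digits $0$ and $1$. Then $|v|\ge j$, and $|v|>j$ by parity. So the digits of $s$ and $s'$ at position $j$ are both in $\{0,1\}$, which is impossible. Hence $s\in A_\kappa$, all three numbers are natural, and Claim 1 gives the desired step. □

## 3 Propagation of Linear Equalities

### 3.1 Tree Constraints

We first enlarge our supply of constraints. By a *tree* we mean a primitive CSP whose graph is a tree. A *tree constraint* is a projection of the set of solutions of a tree. Two trees that share exactly one variable together form a tree.

**Lemma 5.** The following are tree constraints:

- $x\in[0..c]$;
- $\lambda\in E$, where $\lambda$ is a linear form in different variables with coefficients of the form $\pm2^a$, and $E\subseteq\mathbb Z$ is a finite, explicitly listed set.

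The trees can be built in time polynomial in the binary length $\ell$ of the data. If the displayed variables are at most $c'$ in a solution of such a tree, then all its variables are at most $2^{\mathrm{poly}(\ell)}(c'+1)$.

**Proof.** All auxiliary variables below are fresh. Doublings and additions of $1$ express $x=c$ for $c\geq1$. The equalities $x+y=z$, $y=1$, $z=1$ express $x=0$. So we can express $y=x+c$ and $y=2^ax$. Next, $x+y=z$ and $z=c$ express $x\in[0..c]$. By doubling a variable confined to $[0..1]$ we express $x\in\{0,H\}$ for any power $H$ of $2$.

For $0\le a<b\le H$ the constraints
$$x+(H-b)=u+v,\qquad u\in[0..H-b+a],\qquad v\in\{0,H\}$$
express $x\in[0..a]\cup[b..H+a]$. To express $x\in F$ for a finite nonempty $F\subseteq\mathbb N$, take $H\ge\max F$ and impose this for each pair $a<b$ of consecutive elements of $F$. Also impose $x=y+\min F$ and $x\in[0..\max F]$. For $F=\emptyset$ impose $x=0$ and $x=1$.

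Finally, write $\lambda=\lambda^+-\lambda^-$ with positive coefficients and choose $c\ge0$ with $E+c\subseteq\mathbb N$. Express $\lambda^++c=\lambda^-+e$ and $e\in E+c$. Each variable of $\lambda$ is used once, so we obtain a tree. The bounds follow by inspection, for the least possible $H$ and $c$. □

The next lemma rests on the familiar fact that arc consistency is exact on trees (Freuder [5]).

**Lemma 6 (Decomposition).** Let $\mathcal P$ be a CSP of tree constraints. Let $\mathcal P'$ be the primitive CSP obtained by replacing each constraint by its tree, with fresh auxiliary variables, and mark the objects of $\mathcal P'$ by primes. Then for some $h\ge1$, all $t$ and all variables $x$ of $\mathcal P$,
$$D'_{ht}(x)\subseteq D_t(x)\subseteq D'_t(x),\qquad L'(x)=L(x),\qquad G'(x)=G(x).$$
Moreover, each value in $G'$ of a variable of a tree extends to a solution of this tree that lies in $G'$.

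**Proof.** Let $h$ bound the number of constraints in each tree. Take a value in $D'_{s+h}$ of a variable of a tree. Root the tree at this variable and choose supports, moving away from the root. No variable is reached twice, so we get a solution of the tree that lies in $D'_s$. This gives $D'_{ht}(x)\subseteq D_t(x)$ by induction on $t$. The same argument within $G'$ proves the last statement, and hence $G'(x)\subseteq G(x)$.

Conversely, extend $D_t$ to a family $F_t$ of $\mathcal P'$. An auxiliary variable gets the values that it takes in those solutions of its tree in which the variables of $\mathcal P$ lie in $D_t$. Every value in $F_{t+1}$ extends, in each tree that contains its variable, to a solution that lies in $F_t$. So $F_{t+1}\subseteq\pi'(F_t)$, and $F_t\subseteq D'_t$ by induction. The same extension of $G$ is arc consistent, so $G(x)\subseteq G'(x)$. □

### 3.2 Simulation of Programs

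We now translate a program into a CSP. A value will consist of a number $n$ and a flag. A flag $r\ne0$ claims that $n$ belongs to the $r$-th alternative. The flag $0$ claims nothing. The values with flag $0$ provide supports in the unwanted directions, so that no pruning happens there.

Fix a program $\Phi$ with unknowns $X_1,\dots,X_k$. Let $\gamma\ge1$ be the least upper bound of all its coefficients $\alpha,\beta$. Let $W\ge2$ be the least power of $2$ that exceeds all $\gamma r_i$. Put $w_i:=W^{i-1}$ and $K:=W^k$. Let $M\ge K$ be a power of $2$, with $M=K$ unless stated otherwise.

For each unknown $X_i$ take a variable $x_i$. Its *well-formed* values are
$$[n,f]_i:=Mn+w_if\qquad(n\in\mathbb N,\ f\in[0..r_i]).$$
We call $n$ the *number* and $f$ the *flag* of this value.

**Note 2 (Decoding).** Let $c_i$, for $i$ in some $J\subseteq[1..k]$, be nonzero integers with $|c_i|\le\gamma$. Then the residue of $\sum_{i\in J}c_iw_if_i$ modulo $K$ determines the flags $f_i$ for $i\in J$.

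**Proof.** Suppose that two different choices $f,f'$ give the same residue. Let $i$ be the least index at which they differ. Then $W$ divides $c_i(f_i-f'_i)$, which is nonzero and smaller than $W$ in absolute value. □

With each term $\tau$ of the $r$-th alternative of $X_i$ associate a linear form $\lambda$ and a constant $c_\tau$:

| $\tau$ | $\lambda$ | $c_\tau$ |
|---|---|---|
| $(\beta X_j+c)/\alpha$ | $\alpha x_i-\beta x_j$ | $c$ |
| $X_j+X_l$ | $x_i-x_j-x_l$ | $0$ |
| $X_j-X_l$ | $x_i-x_j+x_l$ | $0$ |

On well-formed values, $\lambda$ equals $Md$ plus a combination of the flags as in Note 2, where $d$ is the value of $\lambda$ on the numbers. So the value of $\lambda$ determines the flags and $d$, and conversely. Hence there is a finite set $E$ such that, on well-formed values, $\lambda\in E$ holds iff

- **(a)** the flag of $x_i$ is $r$, the other flags are nonzero, and $d=c_\tau$; or
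- **(b)** the flag of $x_i$ is not $r$, and $|d|\le\gamma$.

**Definition 4.** The CSP $\mathcal P(\Phi)$ has this constraint $\lambda\in E$ for each occurrence of a term in $\Phi$. For each $i$ it also has the unary constraint that $x_i$ is well-formed. □

The unary constraint is a projection of $x_i-Mx'\in\{0,w_i,\dots,r_iw_i\}$. So by Lemma 5 all these are tree constraints.

Let $S_1,\dots,S_k$ be the greatest solution of $\Phi$. The *intended family* $I$ gives $x_i$ all values $[n,0]_i$, and those values $[n,r]_i$ with $r\ne0$ for which $n$ belongs to the $r$-th alternative of $X_i$ in this solution. For a family $D$ put
$$D^{(i)}:=\{n\mid [n,f]_i\in D(x_i)\text{ for some }f\ne0\}.$$
Thus $I^{(i)}=S_i$.

**Theorem 2 (Simulation).**

1. $I$ is an arc consistent family of $\mathcal P(\Phi)$.
2. In every CSP that extends $\mathcal P(\Phi)$ by further variables and tree constraints, $G^{(i)}\subseteq S_i$ for all $i$.
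3. If $\Phi$ is finitary, then in every such CSP also $L^{(i)}\subseteq S_i$ for all $i$.

**Proof.** (1) All values in $I$ are well-formed. Consider the constraint of a term $\tau$ of the $r$-th alternative of $X_i$. If $[n,r]_i\in I(x_i)$, then $n$ belongs to $\tau$. The numbers that witness this occur in $I$ with nonzero flags, which gives a support of type (a).

Take any other value in $I$ of a variable of this constraint. Let $n$ be its number and $\mu$ the coefficient of its variable in $\lambda$. Some other variable has a coefficient $\nu$ of the opposite sign. Give it the number $\lfloor n|\mu|/|\nu|\rfloor$ and the flag $0$. Give the third variable, if there is one, the value $0$. Then $|d|<|\nu|\le\gamma$ and the flag of $x_i$ is not $r$. So we have a support of type (b).

(2) All values of the variables $x_i$ in $G$ are well-formed. Let $[n,r]_i\in G(x_i)$ with $r\neq0$. For each term $\tau$ of the $r$-th alternative this value has a support in $G$, necessarily of type (a). So $n$ belongs to $\tau$ evaluated at the sets $G^{(j)}$. Hence these sets form a subsolution of $\Phi$.

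(3) For an affine term or a sum, the constraint $\lambda\in E$ has only finitely many tuples with a given value of $x_i$. By Note 1(3) the proof of (2) then applies to $L$. □

### 3.3 Limits and Greatest Fixpoints

So far a set $S$ appears in a domain only in encoded form, among infinitely many values with flag $0$. The difficulty in removing them is that a variable with domain exactly $S$ must itself support such values. We therefore check each residue class of $S$ by a separate constraint, and use an element of $S$ from another class as the support.

**Theorem 3 (Representation).** Let $S\subseteq\mathbb N$.

1. $S=G(x)$ for a variable $x$ of some primitive CSP iff $S$ is $\Sigma^1_1$.
2. $S=L(x)$ for a variable $x$ of some primitive CSP iff $S$ is $\Pi^0_1$.

The same classes are obtained with arbitrary linear equalities.

**Proof.** Consider any CSP of linear equalities. We have $a\in G(x)$ iff there exists an arc consistent family $D$ with $a\in D(x)$, which is a $\Sigma^1_1$ condition. By Note 1(1) the relation $a\in D_t(x)$ is decidable, so $L(x)$ is $\Pi^0_1$.

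For the converse implications it suffices, by the Decomposition Lemma 6, to find a CSP of tree constraints. If $S$ is finite, take the single constraint $x\in S$.

So let $S$ be infinite. Choose different $s_0,s_1\in S$ and a power $Q$ of $2$ larger than both. By the Definability Theorem 1 there is a program $\Phi$, finitary in case (2), that defines by means of different unknowns the set $Z=\{0\}$ and the sets
$$(S-\rho)/Q=\{n\mid Qn+\rho\in S\}\qquad(\rho\in[0..Q-1]).$$
Form $\mathcal P(\Phi)$ with $M:=QK$. Let $z$ and $y_\rho$ be the variables of these unknowns, and let $x$ be a new variable. Put $\sigma:=-1$ in case (1) and $\sigma:=1$ in case (2).

For well-formed values $y_\rho=[n,f]$ and $z=[n',f']$, the form $Kx-y_\rho-\sigma z$ equals $Kd$ plus a combination of the flags, where
$$d:=x-Q(n+\sigma n').$$
By the Decoding Note 2 its value determines $f$, $f'$ and $d$. So for each $\rho$ we can add a constraint $C_\rho$ of the form $Kx-y_\rho-\sigma z\in E_\rho$, with $E_\rho$ finite, which on well-formed values states:
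$$d\in[0..Q-1],\quad\text{and if }d=\rho\text{ then }f\ne0\text{ and }f'\ne0 .$$
The first condition means that $d=x\bmod Q$ and $n+\sigma n'=\lfloor x/Q\rfloor$. The theorem now follows from two claims.

**Claim 2.** $G(x)\subseteq S$ in case (1), and $L(x)\subseteq S$ in case (2).

*Proof.* Let $a=Qn_0+\rho$, with $\rho\in[0..Q-1]$, belong to the set in question. In case (1), $a$ has a support for $C_\rho$ in $G$. In case (2), only finitely many tuples of $C_\rho$ have $x$-component $a$, so by Note 1(3) it has a support in $L$.

In this support $d=\rho$, so both flags are nonzero. By the Simulation Theorem 2, $n'=0$ and $Qn+\rho\in S$. Hence $n=n_0$ and $a\in S$. □

**Claim 3.** $S\subseteq G(x)$ in case (1), and $S\subseteq L(x)$ in case (2).

*Proof.* Extend $I$ by $I(x):=S$. Each $a\in S$ has a support for $C_\rho$ in $I$. Indeed, take $n=\lfloor a/Q\rfloor$ and $n'=0$, with nonzero flags if $a\equiv\rho\pmod Q$ and zero flags otherwise.

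By the Simulation Theorem 2(1) it remains to support, for $C_\rho$, a value in $I$ of one of the variables $y_\rho,z$. Let $n_1$ be its number, and choose $s\in\{s_0,s_1\}$ with $s\ne\rho$.

In case (1), take $x=s$ and give the remaining variable the value $[n_1,0]$. Then $d=s\neq\rho$, so this is a support. Hence $I$ is arc consistent and $I\subseteq G$.

In case (2) we show $I\subseteq D_t$ by induction on $t$. Suppose that $I\subseteq D_t$. Then $D_t(x)$ contains the infinite set $S$. By Note 1(2) it contains $s+Qpn_1$ for some $p\ge1$. Take this value for $x$ and give the remaining variable the value $[(p-1)n_1,0]$. Again $d=s\ne\rho$, so this is a support in $D_t$. All other required supports exist already in $I$. Hence $I\subseteq D_{t+1}$. □

This completes the proof of the theorem. □

### 3.4 Termination and Failure

The CSP $\mathcal P(\Phi)$ never fails, since the values with flag $0$ survive. To make failure possible we let them depend on the claims.

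Let $V$ be an unknown of $\Phi$ with a single alternative, let $v=x_i$ be its variable, and put $w:=w_i$. Delete from $\Phi$ the unknowns on which $V$ does not depend, directly or indirectly. Let $\mathcal P(\Phi,V)$ extend $\mathcal P(\Phi)$ by a new variable $v'$ and the constraints
$$v'-v\in\{0\},\qquad v'-v\in\{-w,w\}.$$
The graphs of this CSP and of its primitive version are connected. So once one domain is empty, all become empty after finitely many further applications of $\pi$.

**Lemma 7.** If $\Phi$ defines $V=\mathbb N$, then $I$, extended by $I(v'):=I(v)$, is an arc consistent family of $\mathcal P(\Phi,V)$. If $\Phi$ defines $V=\emptyset$, then $G(v)=\emptyset$.

**Proof.** In the first case $I(v)$ consists of the values $[n,0]$ and $[n,1]$ for all $n$, and these two differ by $w$.

Next, suppose that $a\in G(v)$. By the two new constraints, $G(v)$ also contains $a+w$ or $a-w$. Since $0<w<M$, one of these values of $v$ has a nonzero flag. So $V\neq\emptyset$ by the Simulation Theorem 2(2). □

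**Theorem 4 (Undecidability).** For primitive CSP's, the following two problems are $\Sigma^0_1$-complete:

1. whether some $D_t(x)$ is empty;
2. whether `CIQ` terminates.

The following problem is $\Sigma^1_1$-complete:

3. whether an arc consistent family of nonempty sets exists.

**Proof.** By Note 1(1) and the decidability of Presburger arithmetic, the conditions $D_t(x)=\emptyset$ and $D_t=D_{t+1}$ are decidable. So problems (1) and (2) are $\Sigma^0_1$. Problem (3) is $\Sigma^1_1$ by its form.

For the hardness of (3), fix a program that defines a $\Sigma^1_1$-complete set $S$. Given $n$, add the equation $V=(Z\cap(S-n))+\mathbb N$. It defines $\mathbb N$ if $n\in S$, and $\emptyset$ otherwise. Now apply Lemmas 7 and 6.

For (1) and (2), take a Turing machine and the program of the queue machine that Lemma 2(1) associates with it. Note that $\langle\varepsilon;0\rangle=4$, and add the equation
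$$V=(Z\cap(X_{q_0}-4))+\mathbb N .$$
The resulting program $\Phi$ is finitary. Let $\mathcal P:=\mathcal P(\Phi,V)$, and let $\mathcal P'$ be its primitive version.

**Claim 4.** If the Turing machine does not halt, then no $D'_t(x)$ is empty and the sequence $D'_t$ does not stabilize.

*Proof.* Here $V=\mathbb N$, so $I\subseteq L$ by Lemma 7. By Lemma 6 and connectedness, no domain of $\mathcal P'$ becomes empty.

Let $z=x_j$ be the variable of $Z$. From $I\subseteq L$ and the Simulation Theorem 2(3) we get
$$L'(z)=L(z)=M\mathbb N\cup\{w_j\}.$$
This set is infinite. It is not closed under adding any $p>0$, since it does not contain $w_j+Mp$. By Note 1(2) it differs from every $D'_t(z)$. □

**Claim 5.** If the Turing machine halts, then for some $t$ all sets $D'_t(x)$ are empty.

*Proof.* By Lemma 6 and connectedness it suffices to find an empty set $D_t(x)$ in $\mathcal P$. Suppose that there is none. By compactness of $\mathbb Z_2$ all the sets
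$$\widehat L(x):=\bigcap_t\overline{D_t(x)}$$
are nonempty. Each element of $\widehat L(x_i)$ has the form $Mn+w_if$ with $n\in\mathbb Z_2$ and $f\in[0..r_i]$.

Each $a\in\widehat L(x)$ has a support in $\widehat L$ for every constraint $\lambda\in E$ on $x$, read over $\mathbb Z_2$. To see this, choose $a_t\in D_{t+1}(x)$ converging to $a$, choose supports of them in $D_t$, and pass to a convergent subsequence. Its limit lies in $\widehat L$, and it satisfies $\lambda\in E$ because $E$ is finite.

Over $\mathbb Z_2$ the constraint of a term still implies (a) or (b). Indeed, the residue of $\lambda$ modulo $K$ determines the flags, and then $Md$ determines $d$. So, as in the proof of the Simulation Theorem 2(2), the numbers that occur in $\widehat L$ with nonzero flags form a 2-adic subsolution of $\Phi$.

As in the proof of Lemma 7, the value of $V$ in this subsolution is nonempty. By the equation for $V$ and the first part of Lemma 4, the value of $X_{q_0}$ contains $4$. By the second part, the queue machine has an infinite run from $q_0$ with memory $(\varepsilon,0)$. This contradicts Lemma 2(1). □

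The two claims reduce the halting problem to both (1) and (2). □

### 3.5 Finite Domains

On finite domains the propagation terminates, and the question becomes one of cost.

A *countdown game* is a finite directed graph with edges $(s,e,s')$ labelled by positive integers $e$. For a vertex $s$ and $n\in\mathbb N$, the position $(s,n)$ is *winning* iff

- $n=0$; or
- for some label $e\le n$ of an edge leaving $s$, the position $(s',n-e)$ is winning for every edge $(s,e,s')$.

Jurdziński, Laroussinie and Sproston [12] proved that, with numbers in binary, it is EXPTIME-complete to decide whether a given position $(s_0,n_0)$ of a given game is winning.

**Theorem 5 (Finite Domains).** Given a primitive CSP and a number $N$ in binary, it is EXPTIME-complete to decide whether the propagation started with all domains equal to $[0..N]$ ends with nonempty domains.

**Proof.** Each domain can lose at most $N+1$ values, and each $\pi_C$ is computable in time polynomial in $N$. This gives the upper bound.

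For hardness, let $U:=[0..n_0]$. Read programs with $U$ in place of $\mathbb N$, so that an empty intersection denotes $U$ and the values of all terms are cut down to $U$. Take the program $\Phi$:
$$X_s=(U-n_0)\ \cup\ \bigcup_e\ \bigcap_{(s,e,s')}(X_{s'}+e),$$
$$X=(X_{s_0}-n_0)\cup(X+1),\qquad V=X,$$
where $e$ ranges over the labels of the edges leaving $s$. We have $U-n_0=\{0\}$. So by induction on $n\in U$, $n\in X_s$ iff $(s,n)$ is winning. Hence $V=U$ if $(s_0,n_0)$ is winning, and $V=\emptyset$ otherwise.

Form $\mathcal P(\Phi,V)$ and add the constraints $x_i\in[0..M(n_0+1)-1]$. They confine the numbers of well-formed values to $U$. Parts (1) and (2) of the Simulation Theorem 2, and Lemma 7, remain valid with $U$ in place of $\mathbb N$. The only new point is that the supports of type (b) stay within $U$. This holds because all terms are affine with $\alpha=\beta=1$, so such a support reuses the given number.

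Consequently, in the primitive version of this CSP the sets of $G'$ are nonempty iff $(s_0,n_0)$ is winning.

As $\gamma=1$, each set $E$ has polynomially many elements, each of polynomial binary length. So by Lemma 5 the primitive version can be built in polynomial time. By the last statements of Lemmas 5 and 6, all values in $G'$ are at most some $N$ of polynomial binary length, computable in polynomial time. Then $G'$ is also the greatest arc consistent family within $[0..N]$, which is the outcome of the propagation. □

## 4 Concluding Remarks

### 4.1 Related Work

Apt [2] noted that propagation for linear equalities over the reals can run forever. Zhang and Yap [17] and Choi, Harvey, Lee and Stuckey [4] observed that enforcing arc consistency on a single long linear equality is NP-hard. That difficulty lies within one constraint, whereas ours comes from the iteration. For explicitly listed domains, Kasif [13] showed that arc consistency is P-complete.

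The closest work on propagation that we know is that of Bordeaux, Katsirelos, Narodytska and Vardi [3]. They studied the functions that move only interval bounds. For linear constraints they proved that the existence of a nonempty common fixpoint is NP-complete, and that for unit coefficients it is decidable by linear programming. The Finite Domains Theorem 5 shows that passing to the optimal functions raises the complexity from NP to EXPTIME.

Section 2 owes much to the theory of equations over sets of numbers. Jeż [7] introduced the technique of changing digits by a sum of sets and filtering the outcome by an intersection. Jeż and Okhotin obtained the co-recursively enumerable sets as greatest solutions of general equations over sets of natural numbers [8]. They obtained the $\Sigma^1_1$ sets as greatest solutions of equations $X_i=\varphi_i$ over sets of integers [10], and proved EXPTIME-completeness of a membership problem for least solutions [11].

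So the Definability Theorem 1 is a variant of their results. We proved it directly because we need its finitary and 2-adic forms. The idea of storing auxiliary information in residue classes also appears in their work [9]. Their equations, however, are written with operations on sets of one's choosing. In our setting one writes only equalities between numbers, and arc consistency dictates the conditions on sets, in all directions at once. The contribution of this paper is the simulation under this restriction and its consequences, Theorems 3, 4 and 5.

Finally, a recent preprint [18] shows that termination of linear constraint loops over the integers is undecidable. That problem concerns sets of vectors, whereas domain reduction keeps one set of numbers per variable and forgets all correlations between the variables.

### 4.2 Idempotence

It is noted in [1] that, under the finite chain property, an inflationary function becomes idempotent when it is replaced by the limit of its iterates. Example 1 shows that this fails for $\pi$ on $\mathbb N$. We can now say by how much. Continue the sequence $D_t$ through the ordinals, taking intersections at limit stages.

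**Corollary 1.** For every CSP of linear equalities this sequence reaches $G$ by the first non-recursive ordinal $\omega_1^{CK}$. For some primitive CSP it does not reach $G$ earlier.

**Proof.** The removed values are generated by a monotone arithmetical inductive definition. Such an induction closes by stage $\omega_1^{CK}$, and its earlier stages are hyperarithmetical (see Hinman [6]). By the Representation Theorem 3 some $G(x)$ is $\Sigma^1_1$-complete, and hence not hyperarithmetical. □

### 4.3 Assessment and Future Work

Both addition and doubling are needed for our results. Without $y=2x$, the functions $\pi_C$ map intervals to intervals. So all limits and greatest fixpoints consist of intervals, and the finite problem is polynomial by [3]. Without $x+y=z$, all domains remain (possibly finite or empty) arithmetic progressions.

Our constructions say nothing about the behaviour of propagation on typical instances. They do show that no method of acceleration can compute the outcome of arc consistency for linear equalities in general, or compute it in polynomial time on finite intervals.

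Two questions remain open. First, we do not know whether the results extend to path consistency or $k$-consistency. These notions record correlations between variables, which our simulation relies on being forgotten. Second, we made no attempt to keep the graphs of our CSP's simple. On trees the propagation terminates, and it would be interesting to find the least number of independent cycles for which the limit can be undecidable.
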